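# Spurious minima and regret bounds for scoring rules on spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the strictly proper scoring rules on a sphere whose expected score has no spurious local minimizer in any correctly specified exponential family with a convex parameter set. Under a continuity assumption, they are the rules for which one forecast scores at least as well as another wherever its likelihood ratio to the other is largest. For homogeneous local rules of arbitrary order, this yields a dichotomy. Either the rule has the form proposed by Takasu, Yano and Komaki (2018), or for every $m$ it has $2^m$ local minimizers in some $m$-parameter family. For twice differentiable proper rules that are convex in the log density, local or not, we bound the divergence from both sides by a Dirichlet form, with absolute constants. The best constant with which such a rule controls the squared Hellinger distance then lies between $1/28$ and $2$ times a spectral gap.

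*Keywords:* Directional statistics; Divergence; Exponential family; Local scoring rule; Spectral gap

## 1. Introduction

Suppose that observations $Z_1,\dots,Z_n$ on the unit sphere $\mathbb S^p\subset\mathbb R^{p+1}$ follow an exponential family $\{f_\theta:\theta\in\Theta\}$, such as the Fisher–Bingham model. When the normalizing constant is hard to evaluate, one may estimate $\theta$ by minimizing $\sum_iS(Z_i,f_\theta)$ for a strictly proper scoring rule $S$. Strict propriety makes the true parameter the unique global minimizer of the expected score. It does not exclude other local minimizers, which can trap a numerical search however large the sample is. Nor does it say how close to the truth a density with a nearly minimal expected score must be.

Hyvärinen (2005) found a rule that is free of the normalizing constant and quadratic in $\theta$, and Mardia et al. (2016) developed it for directional data. Ehm and Gneiting (2012) and Parry et al. (2012) described many more such rules on the line, the latter of every even order. Takasu et al. (2018) constructed a class $S_\Phi$ on spheres, indexed by a concave function $\Phi$, and reported that some members can improve on the Hyvärinen rule. These extensions give up convexity in $\theta$, so it matters which of them can still be minimized reliably.

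In this paper, we prove three results for rules that are proper on the class of all smooth positive densities.

The first is a necessary and sufficient condition for the absence of spurious minima in correctly specified exponential families (Theorem 1). The condition is that $S(z,g)\le S(z,f)$ whenever $z$ maximizes $g/f$. The rule is assumed to be continuous and strictly proper, but it need not be local, convex or differentiable. The pseudo-spherical score satisfies the condition. The density power scores and all nonconstant continuous kernel scores violate it.

The second singles out the class of Takasu et al. (2018) among continuous, strictly proper, homogeneous local rules of all orders (Theorem 2). The rules of the form $S_\Phi$ have no spurious minima. Every other rule has exponentially many in suitable families.

The third concerns twice differentiable rules that are convex in the log density (Theorem 3). The second derivative of the divergence $D$ at a forecast $f$ is a Dirichlet form $\mathcal E_f$, and we show that it controls the divergence globally:
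$$
\tfrac1{14}\,\mathcal E_f\big(\sqrt{g/f},\sqrt{g/f}\big)\le D(g,f)\le\mathcal E_f\big(g/f,\log (g/f)\big).
$$
The constants do not depend on the rule, the dimension or the size of $g/f$.

Several earlier works are close to ours. Expected proper scores are always monotone along mixture segments issuing from the truth (Nau, 1985); our question is the analogue for exponential segments. Williamson et al. (2016) gave conditions for the convexity of composite proper losses on finite sets. Sohl-Dickstein et al. (2011) and Qin and Risteski (2024) built losses from given Markov processes. Koehler et al. (2023) bounded the error of score matching by Poincaré and log-Sobolev constants. Theorem 3 gives regret bounds of this kind for every convex rule. Nagai and Yano (2026) attached a Stein operator and a symmetric form to a large class of rules, noting that the form is a Dirichlet form when the operator generates a Markov process. Theorem 1 identifies the statistical property behind that situation. Their calculation for gradient-based rules essentially contains the easy half of Theorem 2, that $S_\Phi$ has no spurious minima.

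## 2. Preparation

Let $p\ge1$ and $\mathcal C:=C^\infty(\mathbb S^p)$. Unmarked integrals are taken with respect to the uniform probability measure $\mu$. The operators $\nabla$, $\nabla^2$ and $\operatorname{div}$ are those of the sphere.

For $\ell\in\mathcal C$, put $f_\ell:=e^\ell/\int e^\ell$ and $S_\ell(z):=S(z,f_\ell)\in\mathbb R$. Thus $S_\ell$ is unchanged when a constant is added to $\ell$. The divergence, or regret, of a forecast $f$ under a true density $g$, and its unnormalized version, are
$$
D(g,f):=\int g\,\{S(\cdot,f)-S(\cdot,g)\},\qquad B(\ell,\ell'):=\int e^\ell(S_{\ell'}-S_\ell).
$$
All densities are smooth and positive. The rule is proper if $D\ge0$, and strictly proper if in addition $D(g,f)>0$ for $f\neq g$.

An exponential family is a set $\{f_{\ell+\theta\cdot T}:\theta\in\Theta\}$, where $\ell,T_1,\dots,T_d\in\mathcal C$, the functions $1,T_1,\dots,T_d$ are linearly independent, and $\Theta\subset\mathbb R^d$ is convex. Local minimizers are understood relative to $\Theta$.

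**Definition 1** (*Unimodality and convexity*). A proper rule is unimodal if $t\mapsto B(\ell,\ell+tb)$ is nondecreasing on $[0,\infty)$ for all $\ell,b\in\mathcal C$. It is convex if $\ell\mapsto S_\ell(z)$ is convex for every $z$.

**Definition 2** (*Comparison principle*). A rule satisfies the comparison principle if $S_{\ell+b}(z)\le S_\ell(z)$ whenever $b$ attains its maximum at $z$. Equivalently, $S_{\ell'}(z)\le S_\ell(z)$ whenever $\ell'\le\ell$ with equality at $z$.

**Definition 3** (*Locality and invariance*). A rule is homogeneous local if $S_\ell(z)=S_{\ell'}(z)$ whenever $\ell-\ell'$ is constant near $z$. No bound on the order is imposed. A rule is orthogonally invariant if $S_{\ell\circ V^\top}(Vz)=S_\ell(z)$ for all orthogonal matrices $V$.

We use two levels of regularity. Each is required for all $d$ and all $\ell,T_1,\dots,T_d\in\mathcal C$.

**Assumption 1.** The map $(z,\theta)\mapsto S_{\ell+\theta\cdot T}(z)$ is continuous on $\mathbb S^p\times\mathbb R^d$.

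**Assumption 2.** Assumption 1 holds, and the first and second derivatives in $\theta$ exist and are continuous in $(z,\theta)$.

Under Assumption 2, define
$$
L_\ell b:=\partial_tS_{\ell+tb}\big|_{t=0},\qquad M_\ell(a,b):=\partial_s\partial_tS_{\ell+sa+tb}\big|_{s=t=0},
$$
$$
\Gamma_\ell(a,b):=\tfrac12\{L_\ell(ab)-aL_\ell b-bL_\ell a\},\qquad \mathcal E_\ell(a,b):=-\int e^\ell aL_\ell b .
$$
For a density $f$, we write $\mathcal E_f:=\mathcal E_{\log f}$. If $S$ is proper, then $\int e^\ell L_\ell b=0$ for all $\ell$ and $b$. Differentiating this identity in the direction $a$ gives the first equality in
$$
\mathcal E_\ell(a,b)=\int e^\ell M_\ell(a,b)=\int e^\ell\,\Gamma_\ell(a,b).\tag{1}
$$
Hence $\mathcal E_\ell$ is symmetric, which gives the second equality. It is nonnegative by propriety.

We say that $L_\ell$ satisfies the *maximum principle* if $L_\ell b(z)\le0$ whenever $b$ attains its maximum at $z$. The following lemma is due to Courrège (1965). We include the short proof.

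**Lemma 1.** *Suppose that $L_\ell$ satisfies the maximum principle, and fix $z$. There are a positive semidefinite matrix $A_z$ on the tangent space and a measure $\nu_z$ on $\mathbb S^p\setminus\{z\}$ such that*
$$
L_\ell b(z)=\operatorname{tr}\{A_z\nabla^2b(z)\}+\int b\,d\nu_z\qquad\text{if }b(z)=0,\ \nabla b(z)=0.\tag{2}
$$
*Consequently, for all $a,b\in\mathcal C$,*
$$
\Gamma_\ell(a,b)(z)=\nabla a(z)^\top A_z\nabla b(z)+\frac12\int\{a(y)-a(z)\}\{b(y)-b(z)\}\,\nu_z(dy).\tag{3}
$$

**Proof.** The functional $b\mapsto L_\ell b(z)$ is positive on functions vanishing at $z$. On functions supported away from $z$, it is therefore a measure $\nu_z$. With $\rho(y):=1-z\cdot y$, we have $\int\rho\,d\nu_z\le L_\ell\rho(z)<\infty$.

For $b$ as in (2), the remainder $L_\ell b(z)-\int b\,d\nu_z$ equals $\lim_kL_\ell(\eta_kb)(z)$, where the cutoffs $\eta_k$ shrink to $z$. It is thus nonnegative if $b\ge0$ near $z$. It vanishes if $\nabla^2b(z)=0$, because then $|b|\le\varepsilon\rho$ near $z$ for every $\varepsilon>0$. This proves (2). Applying (2) to $\{a-a(z)\}\{b-b(z)\}/2$ gives (3). □

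For a proper rule satisfying the maximum principle, (1) and (3) give
$$
\mathcal E_\ell(\chi(b),b)\ge(\min\chi')\,\mathcal E_\ell(b,b)\tag{4}
$$
for smooth $\chi$, the minimum being over the range of $b$. They also give $\mathcal E_\ell(\chi(b),\chi(b))\le\mathcal E_\ell(b,b)$ when $|\chi'|\le1$. The closure of $\mathcal E_\ell$ is therefore the Dirichlet form of a Markov process reversible for $f_\ell$ (Fukushima et al., 2011, Theorems 3.1.1 and 7.2.1). We use this process only for interpretation.

## 3. Scoring rules without spurious minima

Our first theorem converts a property of all exponential families into a pointwise property of the rule.

**Theorem 1.** *Let $S$ be proper and satisfy Assumption 1. The following are equivalent.*

(a) *$S$ is unimodal.*

(b) *$S$ satisfies the comparison principle.*

(c) *For all densities $f,g,h$ such that $f/g$ is a nonincreasing function of $h/g$,*
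$$
D(f,h)\ge D(f,g)+\min(f/g)\,D(g,h).
$$

*If $S$ is strictly proper, they are equivalent to:*

(d) *In every exponential family and for every true parameter $\theta^*\in\Theta$, the only local minimizer of the expected score is $\theta^*$.*

*Under Assumption 2, (a)–(c) are equivalent to:*

(e) *$L_\ell$ satisfies the maximum principle for every $\ell$.*

**Proof.** *(a) implies (b).* Suppose first that $z$ is the only maximizer of $b$. For $\tau\ge1$, apply unimodality with truth $\ell+\tau b$ and direction $-b$. This gives
$$
\int f_{\ell+\tau b}\,(S_{\ell+b}-S_\ell)\le0 .
$$
As $\tau\to\infty$, the measure $f_{\ell+\tau b}\,\mu$ converges weakly to the point mass at $z$. Hence $S_{\ell+b}(z)\le S_\ell(z)$. In general, replace $b(y)$ by $b(y)+\varepsilon z\cdot y$ and let $\varepsilon\downarrow0$.

*(b) implies (c).* Let $\chi$ be smooth and concave, fix $z$, and put $\tau=\chi'(b(z))$. Then $\chi(b)-\tau b$ is maximal at $z$, so
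$$
S_{\ell+\chi(b)}(z)\le S_{\ell+\chi'(b(z))\,b}(z).\tag{5}
$$
For convex $\chi$, the inequality is reversed.

Fix $\lambda\in\mathbb R$. Choose a smooth concave $\chi_\varepsilon$ with $\chi_\varepsilon'=1$ on $(-\infty,\lambda]$ and $\chi_\varepsilon'=0$ on $[\lambda+\varepsilon,\infty)$. Propriety and (5) give
$$
0\le B(\ell,\ell+\chi_\varepsilon(b))\le\int e^{\ell(z)}\big\{S_{\ell+\chi_\varepsilon'(b(z))\,b}(z)-S_\ell(z)\big\}\,d\mu(z).
$$
The last integrand is bounded uniformly in $\varepsilon$ by Assumption 1. Letting $\varepsilon\downarrow0$, we obtain
$$
\int_{\{b\le\lambda\}}e^\ell(S_{\ell+b}-S_\ell)\ge0.\tag{6}
$$
A further limit gives the same inequality on $\{b<\lambda\}$.

Write $g=f_\ell$, $h=f_{\ell+b}$ and $w=\min(f/g)$. Then $f/g=w+\int_w^\infty1_{\{f/g>s\}}\,ds$, and each set $\{f/g>s\}$ has the form $\{b\le\lambda\}$ or $\{b<\lambda\}$. By (6),
$$
D(f,h)-D(f,g)=\int\frac fg\,g\,(S_{\ell+b}-S_\ell)\ge wD(g,h).
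$$

*(c) implies (a) and (d).* Apply (c) to $f_\ell$, $f_{\ell+sb}$ and $f_{\ell+tb}$ with $0\le s<t$. This gives (a). If $S$ is strictly proper and $b$ is not constant, the increase is strict. The expected score therefore decreases strictly along the segment from any $\theta\ne\theta^*$ to $\theta^*$, which gives (d).

*(d) implies (a).* Put $R(t):=B(\ell,\ell+tb)$, and suppose that $R(s)>R(t)$ for some $0<s<t$. The minimum of $R$ over $[s,t]$ is attained in $(s,t]$. This point is a local minimizer on $\Theta=[-1,t]$ other than the true value $0$.

*(b) is equivalent to (e).* In one direction, differentiate $S_{\ell+tb}(z)\le S_\ell(z)$ at $t=0$. In the other, use $S_{\ell+b}-S_\ell=\int_0^1L_{\ell+tb}b\,dt$. □

**Remark 1.** A failure of unimodality is not only a boundary effect. The function $R$ above also has a local maximizer in $(0,t)$. For a differentiable rule, this is a false root of the population estimating equation on $\Theta=\mathbb R$.

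The conclusion carries over to large samples.

**Corollary 1.** *Let $S$ be unimodal and satisfy Assumption 2, with $\mathcal E_\ell(b,b)>0$ for all $\ell$ and all nonconstant $b$. Consider independent observations from an exponential family with $\Theta$ compact and $\theta^*$ in its interior. Almost surely, for all large $n$, exactly one point of $\Theta$ satisfies the first-order condition for a minimum of the empirical score. This point is the global minimizer, and it converges to $\theta^*$.*

**Proof.** Let $R$ be the expected score, $\ell_\theta=\ell+\theta\cdot T$ and $b=(\theta-\theta^*)\cdot T$. Then $(\theta-\theta^*)\cdot\nabla R(\theta)$ is a positive multiple of $\mathcal E_{\ell_\theta}(-e^{-b},b)$. By (4), it is positive for $\theta\ne\theta^*$. By (1), the Hessian of $R$ at $\theta^*$ is positive definite.

The first two derivatives of the empirical score converge uniformly on $\Theta$, almost surely. Fix a sufficiently small ball around $\theta^*$. For large $n$, the empirical score is strictly convex in the ball, and outside the ball its derivative towards $\theta^*$ is negative. The claims follow. □

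## 4. Relationship to local scoring rules

Let $\Phi(z,u)$ be defined for $z\in\mathbb S^p$ and $u$ tangent at $z$. We call $\Phi$ a *generator* if it is concave in $u$, and if $\Phi$ and its derivatives $\Phi_u$ and $\Phi_{uu}$ are continuous. In intrinsic notation, the rule of Takasu et al. (2018) is
$$
S_\Phi(\cdot,f_\ell)=\Phi(\cdot,\nabla\ell)-\nabla\ell\cdot\Phi_u(\cdot,\nabla\ell)-\operatorname{div}\{\Phi_u(\cdot,\nabla\ell)\}.\tag{7}
$$
They assume strict concavity, and differentiability of $\Phi_u$ in $z$. We drop both requirements and read the divergence in the sense of distributions. The choice $\Phi=-\|u\|^2/2$ gives the Hyvärinen rule.

**Theorem 2.** *Let $S$ be a strictly proper, homogeneous local rule satisfying Assumption 1. Exactly one of the following holds.*

(i) *$S=S_\Phi$ for a generator $\Phi$. In this case $S$ is unimodal.*

(ii) *For every $m$, there is an exponential family with $\Theta=\mathbb R^m$ and true parameter $0$ in which the expected score has at least $2^m$ local minimizers. Almost surely, so does the empirical score for all large $n$.*

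*If $S$ is orthogonally invariant and (i) holds, then $\Phi$ can be taken strictly concave and dependent on $\|u\|$ only.*

**Proof.** Integration by parts in (7) gives
$$
\int e^\ell S_\Phi(\cdot,f_{\ell+tb})=\int e^\ell\{\Phi(\cdot,\nabla\ell+t\nabla b)-t\nabla b\cdot\Phi_u(\cdot,\nabla\ell+t\nabla b)\}.\tag{8}
$$
The derivative in $t$ is $-t\int e^\ell\,\nabla b^\top\Phi_{uu}\nabla b$, which is nonnegative for $t\ge0$. So $S_\Phi$ is proper and unimodal, and (i) excludes (ii) by Theorem 1.

Steps 1–3 show that the comparison principle implies (i). Step 4 shows that its failure implies (ii).

*Step 1: reduction to order two.* This step follows an argument of Alvarez et al. (1993). Suppose that $\ell'-\ell$, its gradient and its Hessian vanish at $z$, and let $\rho(y)=1-z\cdot y$. For $\varepsilon>0$, we have $\ell'\le\ell+\varepsilon\rho$ near $z$. Multiplying $\ell'-\ell$ by a cutoff makes this inequality global without changing $S_{\ell'}(z)$. Hence $S_{\ell'}(z)\le S_{\ell+\varepsilon\rho}(z)$. Letting $\varepsilon\downarrow0$, and then exchanging $\ell$ and $\ell'$, shows that
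$$
S_\ell(z)=s(z,\nabla\ell(z),\nabla^2\ell(z))
$$
for some function $s$.

For a tangent vector $u$ and a symmetric matrix $X$ with $Xz=0$, put $q_{z,u,X}(y):=u\cdot y+y^\top Xy/2$. This polynomial has value $0$, gradient $u$ and Hessian $X$ at $z$. Thus $s$ is continuous by Assumption 1, and nondecreasing in $X$ by the comparison principle.

*Step 2: the case of smooth $s$.* Now Assumption 2 holds, and $L_\ell b=\operatorname{tr}(a\nabla^2b)+\beta\cdot\nabla b$. Here $a=\partial_Xs\ge0$ and $\beta=\partial_us$ are evaluated along $\ell$.

A vector field $W$ that is symmetric as an operator in $L^2(e^\ell\mu)$ must vanish. Indeed, pairing with the constant function gives $\operatorname{div}(e^\ell W)=0$, so $W$ is also antisymmetric. Both $L_\ell$ and $e^{-\ell}\operatorname{div}(e^\ell a\nabla\,\cdot\,)$ are symmetric, and they differ by a vector field. Hence
$$
\beta=\operatorname{div}a+a\nabla\ell.\tag{9}
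$$

Add $(\xi\cdot y)^3/6$ to $\ell$, with $\xi$ tangent at $z$. The only term of (9) that can change at $z$ is $\operatorname{div}a$, and it changes by $(\partial_Xa[\xi\xi^\top])\xi$. Therefore $\partial_X^2s[\xi\xi^\top,\xi\xi^\top]=0$. In other words, $s$ is affine along each line $X+t\xi\xi^\top$, a property familiar for second-order Euler–Lagrange expressions (Anderson and Duchamp, 1980).

For each tangent $\eta$, the derivative $\partial_Xs[\eta\eta^\top]$ is then affine along these lines. It is also nonnegative, so it is constant along them. Since the matrices $\xi\xi^\top$ span the symmetric matrices,
$$
s(z,u,X)=\operatorname{tr}\{A(z,u)X\}+s(z,u,0),\qquad A\ge0.\tag{10}
$$

Write $\partial_i=\partial/\partial u_i$ in an orthonormal frame. Comparing the terms of (9) that are linear in $X$ gives $2\partial_iA_{jk}=\partial_jA_{ik}+\partial_kA_{ij}$. Each of these three derivatives is thus the mean of the other two, so they are equal. Hence $A=-\Phi_{uu}$ for the generator
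$$
\Phi(z,u):=s(z,0,0)-\int_0^1(1-t)\,u^\top A(z,tu)\,u\,dt.\tag{11}
$$

The difference $S-S_\Phi$ has the form $w(z,\nabla\ell)$. Its derivative $w_u\cdot\nabla$ is a symmetric vector field, so $w_u=0$. Also $w(z,0)=0$, because $\Phi_u(\cdot,0)=0$. Thus $S=S_\Phi$.

*Step 3: removal of smoothness.* For $w\in\mathcal C$ and a rotation $V$, the rules
$$
e^{w(z)}S_{\ell+w}(z)\qquad\text{and}\qquad S_{\ell\circ V^\top}(Vz)
$$
are again proper and homogeneous local, and they satisfy the comparison principle. We average first over $w$ in the finite-dimensional space of polynomials of degree at most two on $\mathbb S^p$, and then over $V$. We use smooth, compactly supported densities $\varrho_k$ and $\eta_k$ that concentrate at $0$ and at the identity.

With $q=q_{z,u,X}$, a translation of $w$ shows that the averaged rule corresponds to
$$
s_k(z,u,X)=\iint e^{w(Vz)}S_w(Vz)\,\varrho_k(w-q\circ V^\top)\,\eta_k(V)\,dw\,dV .
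$$
Locally, write $z=U_zz_0$ with a rotation $U_z$ that is smooth in $z$, and substitute $VU_z^\top$ for $V$. All dependence on $(z,u,X)$ then lies in the arguments of $\varrho_k$ and $\eta_k$. So $s_k$ is smooth, and Step 2 applies to it.

Since $s$ is continuous, $s_k\to s$ locally uniformly. By (10), the matrices $A_k$ converge locally uniformly. By (11), so do the generators $\Phi_k$ and their first two derivatives in $u$. The limit $\Phi$ is a generator, (10) and (11) hold for $s$, and (7) passes to the limit in the sense of distributions. This proves (i).

If $S$ is orthogonally invariant, then (11) gives $\Phi=\varphi(\|u\|)$ with $\varphi$ even and concave. Suppose that $\varphi$ is affine on an open interval $I\subset(0,\infty)$. Take a function $\ell$ of the latitude whose slope lies in $I$ on some band. Take a small nonzero function $b$ of the latitude supported in that band. Then (8) gives $B(\ell,\ell+b)=0$, contrary to strict propriety. So $\varphi$, and hence $\Phi$, is strictly concave.

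*Step 4: many local minimizers.* Suppose that $b$ is maximal at $z_0$ and $S_{\ell+b}(z_0)>S_\ell(z_0)$. After adding $\varepsilon z_0\cdot y$ to $b$, we may assume that the maximum is unique and nondegenerate. For $z$ near $z_0$, the function $b(y)-\nabla b(z)\cdot y$ then has its unique maximum at $z$, and the strict inequality persists at $z$ by Assumption 1. We thus obtain violations at $m$ distinct points $z_j$, with the same $\ell$.

Choose $2m$ disjoint open caps $C_j$ and $C_j'$, with $z_j\in C_j$. Add a constant to the $j$th violating function to make it positive, and multiply it by a cutoff equal to $1$ near $z_j$. This gives a function $b_j$, supported in $C_j$ and uniquely maximized at $z_j$, with $S_{\ell+b_j}(z_j)>S_\ell(z_j)$. Put
$$
R_j(t):=B(\ell+\tau b_j,\ \ell+(\tau-t)b_j).
$$
By the weak convergence used in Theorem 1, we can fix $\tau\ge3$ such that $R_j(\tau-1)>R_j(\tau)$ for all $j$.

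Next take nonzero $e_j\in\mathcal C$ supported in $C_j'$. Take $k_j\in\mathcal C$ supported in $C'_j$ and equal to $1$ near the support of $e_j$. Put $Q_j(t):=B(\ell,\ell+te_j)$. Since $Q_j(1)>0$, we can choose $K$, and then $N>\tau$, so that for all $j$
$$
e^KQ_j(1)>R_j(\tau-1),\qquad e^KQ_j(\tau/N)<R_j(\tau-1)-R_j(\tau).
$$

Let $\ell^*:=\ell+\tau\sum_jb_j+K\sum_jk_j$ and $T_j:=-b_j+e_j/N$. Because $S$ is homogeneous local,
$$
B(\ell^*,\ell^*+\theta\cdot T)=\sum_{j=1}^m\psi_j(\theta_j),\qquad\psi_j(t):=R_j(t)+e^KQ_j(t/N).
$$
We have $\psi_j(0)<\psi_j(\pm1)$ by strict propriety. We have $\psi_j(\tau)<\min\{\psi_j(\tau-1),\psi_j(N)\}$ by the choice of $K$ and $N$.

Consider the $2^m$ disjoint boxes whose sides are $[-1,1]$ or $[\tau-1,N]$. In each, the minimum of the expected score is strictly smaller than its minimum over the boundary. So each box contains a local minimizer in its interior. The uniform law of large numbers gives the same conclusion for the empirical score. □

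**Remark 2.** Corollary 1 applies to $S_\Phi$ when $\Phi$ is smooth with $\Phi_{uu}<0$, for instance in the Fisher–Bingham model. Convexity does not explain this. If $\Phi(z,\cdot)$ is not quadratic, then $A(z,\cdot)$ is nonnegative and nonconstant, so it is not affine. By (10), $s(z,\cdot,X)$ then fails to be convex for a suitable $X$.

## 5. Regret bounds for convex scoring rules

For a general rule, the form $\mathcal E_f$ describes the divergence only near $f$. We now show that, for a convex rule, it controls the divergence everywhere. Put
$$
d_H^2(g,f):=\int(\sqrt g-\sqrt f)^2,\qquad\lambda(f):=\inf_{b\ \mathrm{nonconstant}}\frac{\mathcal E_f(b,b)}{\operatorname{Var}_f(b)} .
$$
The number $\lambda(f)$ is the spectral gap of the Markov process of Section 2. We abbreviate $\mathcal E_\ell(b,b)$ to $\mathcal E_\ell(b)$.

**Theorem 3.** *Let $S$ be proper and convex, and let it satisfy Assumption 2.*

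(i) *For all $\ell,b,c\in\mathcal C$,*
$$
e^{2\min c-\max c}\,\mathcal E_\ell(b)\le\mathcal E_{\ell+c}(b)\le e^{2\max c-\min c}\,\mathcal E_\ell(b).
$$

(ii) *For all densities $f$ and $g$, with $r=g/f$,*
$$
\tfrac1{14}\,\mathcal E_f(\sqrt r)\le D(g,f)\le\mathcal E_f(r,\log r).
$$

(iii) *For every density $f$,*
$$
\frac{\lambda(f)}{28}\le\inf_{g\ne f}\frac{D(g,f)}{d_H^2(g,f)}\le2\lambda(f).
$$

Part (i) is of the self-concordance type that Bach (2010) established for the logistic loss. Here it holds automatically, with no assumption on third derivatives. The proof of (ii) uses the slicing technique known from Sobolev inequalities (Bakry et al., 1995).

**Proof.** A convex function of $t$ with its minimum at $0$ is nondecreasing on $[0,\infty)$. So $S$ is unimodal, and Theorem 1 makes the comparison principle and (3)–(5) available.

(i) We omit the subscript $\ell$. The derivative of $\mathcal E(a,b)$ with respect to $\ell$ in the direction $c$ is
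$$
\partial_c\mathcal E(a,b)=-\int e^\ell\{ca\,Lb+a\,M(b,c)\}.
$$
By symmetry, $\partial_b\mathcal E(b,c)=\partial_b\mathcal E(c,b)$ and $\int e^\ell b^2Lc=\int e^\ell c\,L(b^2)$. Hence
$$
\int e^\ell b\,M(b,c)=\int e^\ell c\,\{b\,Lb+M(b,b)-L(b^2)\}.
$$
Substituting this into the formula for $\partial_c\mathcal E(b,b)$ gives
$$
\partial_c\mathcal E(b,b)=\int e^\ell c\,\{2\Gamma(b,b)-M(b,b)\}.
$$
Now $\Gamma(b,b)\ge0$ by (3), and $M(b,b)\ge0$ by convexity. By (1), each integrates against $e^\ell$ to $\mathcal E(b)$. So the derivative lies between $(2\min c-\max c)\mathcal E(b)$ and $(2\max c-\min c)\mathcal E(b)$. Gronwall's inequality along $\ell+tc$ proves (i).

(ii) Fix $\ell=\log f$ and put $G(c):=B(\ell+c,\ell)$, so that $D(g,f)=G(\log r)$. Convexity gives $S_\ell-S_{\ell+c}\le-L_\ell c$. Hence $G(c)\le\mathcal E_\ell(e^c,c)$, which is the upper bound. We prove $\mathcal E_\ell(e^{c/2})\le14\,G(c)$ in four steps.

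*Step 1: one layer.* For every $c$,
$$
G(c)=\int_0^1\mathcal E_{\ell+sc}\big(e^{(1-s)c},c\big)\,ds.\tag{12}
$$
If $0\le c\le1$, then (4) and (i) give
$$
G(c)\ge\mathcal E_\ell(c)\int_0^1(1-s)e^{-s}ds=e^{-1}\mathcal E_\ell(c).
$$
Since $G(c+j)=e^jG(c)$ for constants $j$, it follows that
$$
G(c)\ge e^{j-1}\mathcal E_\ell(c)\qquad\text{if }j\le c\le j+1.\tag{13}
$$

*Step 2: adding layers.* Call $c$ sliceable if $c\wedge j$ and $c\vee j$ are smooth for every integer $j$. Its layers $c_j:=(c\vee j)\wedge(j+1)$ are then smooth. We claim that
$$
G(c)\ge\sum_jG(c_j).\tag{14}
$$

For smooth $v>0$, put $H(v):=\int vS_{\log v}$. By propriety, $H$ is concave with supergradient $S_{\log v}$. So for smooth $a\ge0$,
$$
H(v+a)-H(v)=\int_0^1\!\!\int a\,S_{\log(v+sa)}\,d\mu\,ds.
$$
Take $v=e^{\ell+(c\wedge j)}$, $a=e^{\ell+j}-v$ and $a'=e^{\ell+c}-v$. Then $a,a'\ge0$ and $aa'=0$. Wherever $a>0$, the comparison principle gives $S_{\log(v+a'+sa)}\ge S_{\log(v+sa)}$. Therefore
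$$
H(v+a+a')-H(v+a')\ge H(v+a)-H(v).
$$
Now $v+a+a'=e^{\ell+(c\vee j)}$ and $G(c)=\int e^{\ell+c}S_\ell-H(e^{\ell+c})$, and $G$ vanishes on constants. The last inequality thus reads $G(c)\ge G(c\wedge j)+G(c\vee j)$. Iterating over $j$ gives (14).

*Step 3: sliceable functions.* For $x<y$, let $\delta_j$ be the length of $[x,y]\cap[j,j+1]$, and let $J$ be the largest index with $\delta_J>0$. Then $\delta_j\le\delta_{J-1}$ for all $j\le J-1$. Hence
$$
e^{y/2}-e^{x/2}\le\frac{\sqrt e}2\sum_je^{j/2}\delta_j\le\frac{\sqrt e}2\Big\{e^{J/2}\delta_J+\frac{e^{(J-1)/2}\delta_{J-1}}{1-e^{-1/2}}\Big\}.
$$
The Cauchy–Schwarz inequality gives
$$
(e^{y/2}-e^{x/2})^2\le K_0\sum_je^j\delta_j^2,\qquad K_0:=\frac e4\big\{1+(1-e^{-1/2})^{-2}\big\}<5.1 .
$$
This bounds the integral term in (3) for $e^{c/2}$ by the corresponding terms for the layers.

The gradient term obeys the same bound. Indeed, $e^c/4\le K_0e^j$ where $j<c<j+1$, and $\nabla c=0$ wherever a sliceable $c$ takes an integer value. By (1), (13) and (14),
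$$
\mathcal E_\ell(e^{c/2})\le K_0\sum_je^j\mathcal E_\ell(c_j)\le eK_0\,G(c)\le14\,G(c).
$$

*Step 4: approximation.* Choose a smooth $\omega$ supported in $[-2,2]$ such that $x+\omega(x)$ is nondecreasing and vanishes on $[-1,1]$. For an integer $N>\max|c|+1$ and $0<\varepsilon<1/4$, put
$$
\chi_\varepsilon(x):=x+\sum_{|j|\le N}\varepsilon\,\omega\Big(\frac{x-j}\varepsilon\Big),\qquad c^\varepsilon:=\chi_\varepsilon(c).
$$
Then $c^\varepsilon$ is sliceable and converges uniformly to $c$. We show that $S_{\ell+c^\varepsilon}$ is bounded in $L^1(\mu)$. All bounds below are uniform in $\varepsilon$.

Take a smooth, compactly supported $\varpi\ge|\omega''|$. Define $\beta_\varepsilon$ by $\beta_\varepsilon(0)=\beta'_\varepsilon(0)=0$ and
$$
\beta_\varepsilon''(x)=\sum_{|j|\le N}\varepsilon^{-1}\varpi\{(x-j)/\varepsilon\}.
$$
Then $\beta_\varepsilon$ is convex, $\alpha_\varepsilon:=\chi_\varepsilon-\beta_\varepsilon$ is concave, and both have bounded slopes.

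By (5), $S_{\ell+2\alpha_\varepsilon(c)}$ is bounded above and $S_{\ell+2\beta_\varepsilon(c)}$ is bounded below. The latter is also bounded in $L^1$, because $B(\ell+2\beta_\varepsilon(c),\ell)\ge0$. By convexity,
$$
2S_{\ell+c^\varepsilon}\le S_{\ell+2\alpha_\varepsilon(c)}+S_{\ell+2\beta_\varepsilon(c)} .
$$
So the positive part of $S_{\ell+c^\varepsilon}$ is bounded in $L^1$. Since $B(\ell,\ell+c^\varepsilon)\ge0$, so is the negative part.

Propriety and this bound give
$$
G(c)\ge\int e^{\ell+c}(S_\ell-S_{\ell+c^\varepsilon})=G(c^\varepsilon)+o(1).
$$
Moreover,
$$
\mathcal E_\ell(e^{c^\varepsilon/2})\ge2\,\mathcal E_\ell(e^{c^\varepsilon/2},e^{c/2})-\mathcal E_\ell(e^{c/2})\longrightarrow\mathcal E_\ell(e^{c/2}).
$$
Applying Step 3 to $c^\varepsilon$ completes the proof of (ii).

(iii) We have $\operatorname{Var}_f(\sqrt r)=1-(\int\sqrt{fg})^2\ge d_H^2(g,f)/2$, so (ii) gives the lower bound. For $g=f_{\log f+tb}$ and $t\to0$, equation (12) gives $D(g,f)=t^2\mathcal E_f(b)/2+o(t^2)$. Also $d_H^2(g,f)=t^2\operatorname{Var}_f(b)/4+o(t^2)$. This gives the upper bound. □

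**Remark 3.** Suppose that $\mathcal E_f$ satisfies the log-Sobolev inequality $\int g\log(g/f)\le C\,\mathcal E_f(\sqrt{g/f})$ for all $g$. Then (ii) bounds the Kullback–Leibler divergence by $14\,C\,D(g,f)$. Conversely, a bound of the Kullback–Leibler divergence by $C\,D(g,f)$ implies the modified log-Sobolev inequality with constant $C$.

On spheres of dimension at least two, invariance turns strict propriety into a quantitative statement.

**Corollary 2.** *Let $p\ge2$. Let $S$ be strictly proper, convex and orthogonally invariant, and let it satisfy Assumption 2. There is a constant $c_S>0$ such that, for all densities $f$ and $g$,*
$$
D(g,f)\ge c_S\Big(\frac{\min f}{\max f}\Big)^2d_H^2(g,f).
$$

**Proof.** Theorem 3(i) and the bound $\operatorname{Var}_f\le(\max f)\operatorname{Var}_\mu$ give $\lambda(f)\ge(\min f/\max f)^2\lambda(1)$. It remains to show that $\lambda(1)>0$.

By invariance, $L_0$ multiplies the spherical harmonics of degree $l$ by a constant $-\lambda_l$. Since the form is nonnegative, $\lambda(1)\ge\inf_{l\ge1}\lambda_l$. Let $P_l$ be the corresponding Gegenbauer polynomial with $P_l(1)=1$. By (2),
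$$
\lambda_l=P_l'(1)\operatorname{tr}A_z+\int\{1-P_l(z\cdot y)\}\,\nu_z(dy).
$$
Here $P_l'(1)\ge1$. For $p\ge2$ and $|t|<1$, we have $P_l(t)<1$ and $P_l(t)\to0$. By Fatou's lemma, the infimum is positive unless $A_z=0$ and $\nu_z$ is concentrated at $-z$.

In that remaining case, the same holds at every $z$ by invariance. Then (3) and the upper bound in Theorem 3(ii) give $D(g,1)=0$ for every even density $g$. This contradicts strict propriety. □

## 6. Examples

All the rules below satisfy Assumption 2, and $\gamma>0$ throughout.

*Pseudo-spherical scores.* The rule $-f(z)^\gamma/(\int f^{1+\gamma})^{\gamma/(1+\gamma)}$ underlies the robust estimator of Fujisawa and Eguchi (2008). It is unchanged when $f$ is rescaled, and it increases when $f$ is raised with $f(z)$ fixed. By Theorem 1, it has no spurious minima in any correctly specified exponential family. It is not convex, being nonconstant and bounded above.

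*Density power scores.* The rule $\int f^{1+\gamma}-(1+1/\gamma)f(z)^\gamma$ of Basu et al. (1998) behaves differently. If $b(z)=0$, then
$$
L_{\log f}\,b(z)=(1+\gamma)\int b(y)f(y)\Big\{f(z)^\gamma+f(y)^\gamma-\int f^{1+\gamma}\Big\}\,d\mu(y).
$$
Since $\int f^{1+\gamma}\ge1$, the bracket is negative when $f(z)$ and $f(y)$ are small. The maximum principle therefore fails, and so does (d) of Theorem 1. This includes the quadratic score.

*Kernel scores.* Let $S(z,f)=\|k_z-\bar k\|^2$, where $z\mapsto k_z$ is a continuous nonconstant map into a Hilbert space and $\bar k=\int k_yf(y)\,d\mu(y)$. The energy score (Gneiting and Raftery, 2007) has this form. Here
$$
L_{\log f}\,b(z)=-2\int\langle k_z-\bar k,\,k_y-\bar k\rangle\,b(y)f(y)\,d\mu(y).
$$
Take $z$ with $k_z\ne\bar k$, and a nonzero $b\le0$ supported near $z$ with $b(z)=0$. The right side is then positive, so no such rule is unimodal.

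*A rule of order four.* Generalized score matching (Lyu, 2009) with the Laplacian gives $(\Delta f/f)^2-2\Delta(\Delta f/f)$. Its divergence is $\int g(\Delta g/g-\Delta f/f)^2$. This vanishes only if $\operatorname{div}\{f^2\nabla(g/f)\}=0$, that is, only if $g=f$. The rule is thus strictly proper but not of order two, and it falls under Theorem 2(ii).

*A convex rule on the circle.* In angular coordinates, let $S(z,f)=\sum_\pm\{f(z\pm\alpha)/f(z)\}^{1/2}$ with $\alpha/\pi$ irrational. This is a loss of the type considered by Sohl-Dickstein et al. (2011). It is convex and orthogonally invariant. By the inequality of arithmetic and geometric means it is proper, and $D(g,f)=0$ only if $g/f$ has period $\alpha$. So it is strictly proper. However, $\lambda_l=1-\cos l\alpha$ has infimum $0$. By Theorem 3(iii), the condition $p\ge2$ in Corollary 2 cannot be dropped.

## References

Alvarez, L., Guichard, F., Lions, P.-L., Morel, J.-M., 1993. Axioms and fundamental equations of image processing. Arch. Ration. Mech. Anal. 123, 199–257.

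Anderson, I.M., Duchamp, T., 1980. On the existence of global variational principles. Amer. J. Math. 102, 781–868.

Bach, F., 2010. Self-concordant analysis for logistic regression. Electron. J. Stat. 4, 384–414.

Bakry, D., Coulhon, T., Ledoux, M., Saloff-Coste, L., 1995. Sobolev inequalities in disguise. Indiana Univ. Math. J. 44, 1033–1074.

Basu, A., Harris, I.R., Hjort, N.L., Jones, M.C., 1998. Robust and efficient estimation by minimising a density power divergence. Biometrika 85, 549–559.

Courrège, P., 1965. Sur la forme intégro-différentielle des opérateurs de $C_k^\infty$ dans $C$ satisfaisant au principe du maximum. Sém. Brelot–Choquet–Deny 10, exposé 2.

Ehm, W., Gneiting, T., 2012. Local proper scoring rules of order two. Ann. Statist. 40, 609–637.

Fujisawa, H., Eguchi, S., 2008. Robust parameter estimation with a small bias against heavy contamination. J. Multivariate Anal. 99, 2053–2081.

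Fukushima, M., Oshima, Y., Takeda, M., 2011. Dirichlet Forms and Symmetric Markov Processes, second ed. De Gruyter, Berlin.

Gneiting, T., Raftery, A.E., 2007. Strictly proper scoring rules, prediction, and estimation. J. Amer. Statist. Assoc. 102, 359–378.

Hyvärinen, A., 2005. Estimation of non-normalized statistical models by score matching. J. Mach. Learn. Res. 6, 695–709.

Koehler, F., Heckett, A., Risteski, A., 2023. Statistical efficiency of score matching: the view from isoperimetry. arXiv:2210.00726.

Lyu, S., 2009. Interpretation and generalization of score matching. In: Proc. 25th Conference on Uncertainty in Artificial Intelligence.

Mardia, K.V., Kent, J.T., Laha, A.K., 2016. Score matching estimators for directional distributions. arXiv:1604.08470.

Nagai, M., Yano, K., 2026. A unified approach for estimation of unnormalized models via Stein operators. arXiv:2610.29510.

Nau, R.F., 1985. Should scoring rules be "effective"? Manage. Sci. 31, 527–535.

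Parry, M., Dawid, A.P., Lauritzen, S., 2012. Proper local scoring rules. Ann. Statist. 40, 561–592.

Qin, Y., Risteski, A., 2024. Fit like you sample: sample-efficient generalized score matching from fast mixing diffusions. arXiv:2306.09332.

Sohl-Dickstein, J., Battaglino, P., DeWeese, M.R., 2011. Minimum probability flow learning. In: Proc. 28th International Conference on Machine Learning.

Takasu, Y., Yano, K., Komaki, F., 2018. Scoring rules for statistical models on spheres. Statist. Probab. Lett. 138, 111–115.

Williamson, R.C., Vernet, E., Reid, M.D., 2016. Composite multiclass losses. J. Mach. Learn. Res. 17, 1–52.
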